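\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\algrenewcommand{\algorithmicrequire}{\textbf{Input:}}
\algrenewcommand{\algorithmicensure}{\textbf{Output:}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathbb C}
\newcommand{\mps}{\mathsf{MPS}}
\newcommand{\ttn}{\mathsf{TTN}}
\newcommand{\opt}{\mathsf{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ch}{ch}

\title{A Direct Proof of Proper Agnostic Learning for\\ Matrix Product States and Tree Tensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Cedillo Vayson de Pradenne and Cotler that matrix product states can be learned properly and agnostically. From copies of any state $\rho$, the learner finds a state $|\psi\rangle$ of bond dimension at most $D$ that maximizes $\langle\psi|\rho|\psi\rangle$ up to an additive error $\varepsilon$. The original proof calls an improper learner repeatedly to obtain explicit pure states, which it then compresses by singular-value shrinkage. We perform the shrinkage as a measurement on the copies of $\rho$. This removes both the improper learner and the reduction to pure states, and the error is bounded by one application of the Cauchy--Schwarz inequality. A dynamic program over a single grid completes the algorithm. The copy complexity is polynomial in all parameters, and the local dimension no longer appears in the exponent of the runtime. The argument also covers tree tensor networks of degree $\Delta$, where it lowers the dependence of the copy complexity on the bond dimension from $D^{O(\Delta\log n)}$ to $D^{O(\Delta)}$.
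\end{abstract}

\tableofcontents

\section{Introduction}

Matrix product states (MPSs) describe weakly entangled states of a chain of $n$ qudits with a number of parameters linear in $n$. A state that is known to be an MPS can be reconstructed efficiently from copies~\cite{CPF,LLP}. A state $\rho$ prepared in the laboratory comes with no such promise, and the natural request is then for the MPS of bond dimension $D$ that fits it best. A learner that nearly maximizes the score $\langle\psi|\rho|\psi\rangle$ for every $\rho$ is called agnostic. It is called proper if its output respects the bond dimension $D$.

Bakshi et al.~\cite{BBK} gave a proper agnostic learner for product states and an improper one for MPSs. Cedillo Vayson de Pradenne and Cotler~\cite{CC} then obtained proper learners for MPSs and tree tensor networks (TTNs). Their central tool is a shrinkage rule that compresses an explicitly known vector to a bond dimension independent of $n$ while nearly preserving its overlap with every bond-$D$ MPS. Since $\rho$ is unknown and mixed, several stages precede the use of this tool. They run the improper learner repeatedly on postselected residual states to build a subspace, estimate $\rho$ on that subspace, cut off the spectrum of the estimate, and enumerate a net of pure targets. Each target is then compressed and passed to a dynamic program.

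We show that all of these preliminary stages can be omitted. The map that the shrinkage rule applies at a site depends only on a small reduced density matrix, so it can be found by tomography. It is also a contraction, so it can be applied to a copy of $\rho$ as one outcome of a measurement. Neither fact requires $\rho$ to be pure or known. We therefore sweep along the chain with a quantum memory of dimension $K$, absorbing one site at a time by such a measurement, which we call a filter.

Viewing the sweep as a measurement also shortens its analysis. Let $W$ be the Kraus operator for passing every filter, and $M_i$ the Kraus operator for being rejected first at site $i$. Then
\begin{equation*}
I-W^\dagger W=\sum_{i=1}^n M_i^\dagger M_i .
\end{equation*}
Each filter is chosen so that the weight it rejects is spread over at least $K$ directions, of which a bond-$D$ MPS $\psi$ occupies at most $D$. The rejection probabilities sum to at most one, both for $\rho$ and for $\psi$. Cauchy--Schwarz then shows that replacing $\psi$ by $W^\dagger W\psi$ changes its score by $O(\sqrt{D/K})$. For $K$ of order $D/\varepsilon^2$, the score is thus determined to accuracy $\varepsilon$ by the $K$-dimensional vector $W\psi$.

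It remains to maximize a seminorm of $W\psi$. A seminorm is a maximum of linear functions, so at each cut it suffices to keep one best partial MPS for each linear function in a grid. The best next tensor for a linear function is given by a singular value decomposition. No net of local tensors is needed, and for this reason our runtime is polynomial in the local dimension.

The theorem, the shrinkage rule, and the idea of charging the compression error to lost weight are due to~\cite{CC}; the last two have their antecedent in Frequent Directions~\cite{Lib,GLPW}. Sweeps that alternate tomography with postselection go back to~\cite{CPF,LLP,BBK}, and our pruning rule is that of point-based value iteration~\cite{PGT}. Our contribution is to combine these ideas into a direct proof, which assumes only linear algebra and Hoeffding's inequality. Appendix~\ref{app:related} gives a fuller comparison.

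\section{Results}

\subsection{Problem formulation and main result}

Let $\mps_D$ be the set of unit vectors in $(\C^d)^{\otimes n}$ whose Schmidt rank between sites $1,\ldots,i$ and the remaining sites is at most $D$ for every $i$. These are the normalized open-boundary MPSs of bond dimension at most $D$. Put
\begin{equation*}
\opt_D(\rho):=\max_{\psi\in\mps_D}\langle\psi|\rho|\psi\rangle .
\end{equation*}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, so the score of $\psi$ is $\|\rho^{1/2}\psi\|^2$. A contraction is a matrix of norm at most one. The first basis vector of any space is $|1\rangle$, and $C$ denotes a universal constant. As in~\cite{CC}, runtime counts arithmetic operations and elementary gates. Diagonalizing an $m\times m$ matrix or implementing a known isometry of that size costs $\poly(m)$.

\begin{theorem}[Proper agnostic learning of MPSs]
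\label{thm:main}
Let $n,d,D\in\mathbb N$ and $\varepsilon,\delta\in(0,1/4)$. There is a quantum algorithm that takes $\poly(n,d,D,1/\varepsilon,\log(1/\delta))$ copies of any density operator $\rho$ on $(\C^d)^{\otimes n}$ and returns the tensors of a state $\widehat\psi\in\mps_D$ satisfying
\begin{equation*}
\langle\widehat\psi|\rho|\widehat\psi\rangle\geq\opt_D(\rho)-\varepsilon
\end{equation*}
with probability at least $1-\delta$. It runs in time
\begin{equation*}
\poly\bigl(n,d,D,1/\varepsilon,\log(1/\delta)\bigr)\left(\frac{Cn\sqrt D}{\varepsilon}\right)^{O(D^2/\varepsilon^2)} .
\end{equation*}
\end{theorem}

This implies \cite[Theorem~2.1]{CC}, which is the same statement with exponent $O(D^2/\varepsilon^2+dD^2)$. The algorithm consists of one quantum sweep and one classical sweep. We describe them next and prove their guarantees in Appendix~\ref{app:mps}.

\subsection{From copies of the state to a compressed objective}

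Fix a memory dimension $K\geq1$. Let $S=\sum_{j=1}^m\lambda_j|v_j\rangle\langle v_j|$ be the spectral decomposition of a positive definite matrix, with $m\geq K$ and $\lambda_1\geq\cdots\geq\lambda_m>0$. The \emph{filter} of $S$ is the measurement with Kraus operators
\begin{equation}
F:=\sum_{j=1}^K\sqrt{1-\lambda_K/\lambda_j}\;|j\rangle\langle v_j|
\quad\text{(pass)},\qquad
L:=(I-F^\dagger F)^{1/2}\quad\text{(reject)}.
\label{eq:filter}
\end{equation}
A state that passes is mapped into $\C^K$. Since $LSL=\sum_j\min\{\lambda_j,\lambda_K\}|v_j\rangle\langle v_j|$, the $K$ largest eigenvalues of $LSL$ are equal. Hence
\begin{equation}
K\,\|LSL\|\leq\tr(LSL),
\label{eq:flat}
\end{equation}
and this is the only feature of the choice \eqref{eq:filter} that we use.

The memory $\C^K$ starts in the state $|1\rangle$. The $i$th filter $(F_i,L_i)$ acts on the memory and site $i$, and its output on passing is the new memory. Passing the first $i$ filters applies the contraction $W_i:(\C^d)^{\otimes i}\to\C^K$ given by
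\begin{equation}
W_0:=|1\rangle,\qquad W_i:=F_i(W_{i-1}\otimes I_d),\qquad W:=W_n .
\label{eq:W}
\end{equation}
If $\rho_{1:i}$ is the marginal of $\rho$ on the first $i$ sites, the unnormalized state entering filter $i$ is
\begin{equation*}
\sigma_i:=(W_{i-1}\otimes I_d)\,\rho_{1:i}\,(W_{i-1}\otimes I_d)^\dagger .
\end{equation*}
This $dK\times dK$ matrix involves only the earlier filters, so we can choose filter $i$ from an estimate of it. It is convenient to use a positive definite overestimate $S_i$, with
\begin{equation}
S_i\succeq\sigma_i,\qquad \tr(S_i-\sigma_i)\leq\gamma:=\frac1{n+K}.
\label{eq:estimate}
\end{equation}

\begin{algorithm}[htbp]
\caption{Compression of the objective by filtering}
\label{alg:filter}
\begin{algorithmic}[1]
\Require Copies of $\rho$; a memory dimension $K$; a failure probability $\delta$.
\Ensure Contractions $F_1,\ldots,F_n:\C^K\otimes\C^d\to\C^K$ and a $K\times K$ matrix $R$.
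\For{$i=1,\ldots,n$}
\State Send fresh copies of $\rho$ through filters $1,\ldots,i-1$ and obtain $S_i$ by tomography.
\State Let $(F_i,L_i)$ be the filter of $S_i$.
\EndFor
\State \Return $F_1,\ldots,F_n$ and $R:=(F_nS_nF_n^\dagger)^{1/2}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Compressed objective]
\label{thm:filter}
Algorithm~\ref{alg:filter} can be run with $\poly(n,d,K,\log(1/\delta))$ copies and time so that the following holds with probability at least $1-\delta$. We have $\|R\|\leq2$, and for every $D\geq1$ and every $\psi\in\mps_D$,
\begin{equation}
\Bigl|\,\|\rho^{1/2}\psi\|-\|RW\psi\|\,\Bigr|\leq3\sqrt{D/K}.
\label{eq:sketch}
\end{equation}
\end{theorem}

\subsection{Proper optimization of the compressed objective}

We describe a candidate by contractions $A_1,\ldots,A_n:\C^D\to\C^D\otimes\C^d$. They define contractions $P_i:\C^D\to(\C^d)^{\otimes i}$ and a vector $\psi_A$ through
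\begin{equation}
P_0:=\langle1|,\qquad P_i:=(P_{i-1}\otimes I_d)A_i,\qquad\psi_A:=P_n|1\rangle .
\label{eq:P}
\end{equation}
Every state in $\mps_D$ arises in this way (Lemma~\ref{lem:form}). A general $\psi_A$ may have norm less than one. This is harmless, because normalizing it cannot lower the objective.

By \eqref{eq:W} and \eqref{eq:P}, the $K\times D$ contractions $X_i:=W_iP_i$, which play the role of the cross environments of~\cite{CC}, satisfy
\begin{equation}
X_0=|1\rangle\langle1|,\qquad X_i=F_i(X_{i-1}\otimes I_d)A_i,\qquad W\psi_A=X_n|1\rangle .
\label{eq:X}
\end{equation}
For an integer $q\geq1$, let $\mathcal G_q$ be the set of linear functionals $g(X)=\sum_{a,b}g_{ab}X_{ab}$ on $K\times D$ matrices for which the real and imaginary parts of every $g_{ab}$ are multiples of $1/q$ in $[-1,1]$. There are $(2q+1)^{2KD}$ of them. The search keeps one environment for each.

\begin{algorithm}[htbp]
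\caption{Proper optimization over a grid of functionals}
\label{alg:search}
\begin{algorithmic}[1]
\Require $F_1,\ldots,F_n$ and $R$; a bond dimension $D$; an accuracy $\eta$.
\Ensure A state $\widehat\psi\in\mps_D$.
\State $q\gets\lceil4nKD/\eta\rceil$; $\mathcal X_0\gets\{X_0\}$.
\For{$i=1,\ldots,n$}
\ForAll{$g\in\mathcal G_q$}
\State Maximize $\re g\bigl(F_i(X\otimes I_d)A\bigr)$ over $X\in\mathcal X_{i-1}$ and all contractions $A$.
\State For one maximizer $(X,A)$, store $F_i(X\otimes I_d)A$ in $\mathcal X_i$ and record $(X,A)$.
\EndFor
\EndFor
\State Choose $X\in\mathcal X_n$ with the largest $\|RX|1\rangle\|$ and trace back its tensors $A_1,\ldots,A_n$.
\State \Return $\psi_A/\|\psi_A\|$, or $|1\rangle^{\otimes n}$ if $\psi_A=0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Proper optimization]
\label{thm:search}
Let $W$ be built from contractions $F_i$ as in \eqref{eq:W}, and let $\eta\in(0,1)$. Algorithm~\ref{alg:search} runs in time $\poly(d)\,(CnKD/\eta)^{O(KD)}$ and returns a state $\widehat\psi\in\mps_D$. If $\|R\|\leq2$, then
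\begin{equation*}
\|RW\widehat\psi\|\geq\max_{\psi\in\mps_D}\|RW\psi\|-\eta .
\end{equation*}
\end{theorem}

\subsection{Proper agnostic learning of MPSs}
\label{sec:assembly}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:filter} with $K:=\lceil576D/\varepsilon^2\rceil$, so that the error in \eqref{eq:sketch} is at most $\varepsilon/8$. Then run Algorithm~\ref{alg:search} with $\eta:=\varepsilon/4$. Let $\psi^\star$ attain $\opt_D(\rho)$. With probability at least $1-\delta$,
\begin{equation*}
\|\rho^{1/2}\widehat\psi\|
\geq\|RW\widehat\psi\|-\frac\varepsilon8
\geq\|RW\psi^\star\|-\frac{3\varepsilon}8
\geq\|\rho^{1/2}\psi^\star\|-\frac\varepsilon2 .
\end{equation*}
The first and last norms lie in $[0,1]$, so the score of $\widehat\psi$ is at least $\opt_D(\rho)-\varepsilon$. Only Algorithm~\ref{alg:filter} consumes copies. The runtime follows from $KD=O(D^2/\varepsilon^2)$ and $nKD/\eta=O\bigl((n\sqrt D/\varepsilon)^4\bigr)$.
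\end{proof}

Since \eqref{eq:sketch} holds for all $D$ at once, the same measurements also serve every smaller bond dimension, as they do in~\cite{CC}.

\subsection{Extension to tree tensor networks}

Place the qudits at the vertices of a rooted tree $T$. Let $\ttn_{T,D}$ be the set of unit vectors whose Schmidt rank across each edge of $T$ is at most $D$. Both sweeps can be run from the leaves to the root, with filters that merge two registers at a time. Appendix~\ref{app:ttn} gives the details.

\begin{theorem}[Proper agnostic learning of TTNs]
\label{thm:ttn}
Let $d,D,\Delta\in\mathbb N$, let $T$ have $n$ vertices and maximum degree at most $\Delta$, and let $\varepsilon,\delta\in(0,1/4)$. There is a quantum algorithm that takes $\poly(n,d,D^\Delta,1/\varepsilon,\log(1/\delta))$ copies of any density operator $\rho$ and returns the tensors of a state $\widehat\psi\in\ttn_{T,D}$ satisfying
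\begin{equation*}
\langle\widehat\psi|\rho|\widehat\psi\rangle\geq\max_{\psi\in\ttn_{T,D}}\langle\psi|\rho|\psi\rangle-\varepsilon
\end{equation*}
with probability at least $1-\delta$. It runs in time $\poly(d,\log(1/\delta))\,(CnD^\Delta/\varepsilon)^{O(\Delta D^{\Delta+1}/\varepsilon^2)}$.
\end{theorem}

This implies \cite[Theorem~2.6]{CC}, whose copy bound has $D^{\Delta(1+\lceil\log_2n\rceil)}$ in place of $D^\Delta$. The logarithm there comes from embedding the tree in a chain for the improper learner, a step that we do not need.

\section{Discussion}

A proper agnostic learner for MPSs can use the same kind of experiment as the earliest MPS tomography schemes. It measures one copy at a time and reads the sites in order. The essential change is that a filter replaces the projection onto the leading eigenvectors. A memory of dimension $O(D/\varepsilon^2)$ then suffices for a chain of any length.

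Our route does not replace everything in~\cite{CC}. Their improper-to-proper reduction applies to model classes with no tensor network structure, whereas we rely on bounded Schmidt rank from the start. We also do not treat their results on relative-error approximation and on branch decompositions.

The classical sweep remains the expensive part. Its grid must be refined as $n$ grows, so the degree of the runtime in $n$ depends on $D$ and $\varepsilon$. A runtime polynomial in both $n$ and $1/\varepsilon$ would imply $\mathsf{NP}\subseteq\mathsf{BQP}$~\cite{BBK}. For $D=1$, however, Bao, Helsen, and Nguyen~\cite{BHN} achieve time $2^{\poly(1/\varepsilon)}\poly(n,d)$, with a copy bound of the same form. It would be interesting to know whether $\|RW\psi\|$ can be maximized to accuracy $\varepsilon$ in time $f(D,\varepsilon)\poly(n,d)$. By Theorem~\ref{thm:filter}, such a classical algorithm would give a learner with a runtime of that form and polynomial copy complexity.

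\bigskip
\noindent{\LARGE\bfseries Appendices}
\appendix

\section{Related work}
\label{app:related}

The closest work is~\cite{CC}. For a pure state with exactly known marginals, our operator $F$ is the adjoint of the retained map in their comparator-dual compression, except that we use the $K$th eigenvalue as the threshold where they use the $(K+1)$st. Inequality \eqref{eq:flat} and the resulting bound \eqref{eq:budget} correspond to their bound on the decrease of the Euclidean norm, and to the analysis of Frequent Directions~\cite{Lib,GLPW}. They propagate the error by induction through a family of dual norms on shortened chains. We use the identity \eqref{eq:povm} instead, which accommodates mixed states and estimation errors directly.

Learning a state by alternating local tomography with a compression of the processed sites was introduced in~\cite{CPF,LLP}. Bakshi et al.~\cite[Theorem~B.2]{BBK} analyzed it for arbitrary inputs and obtained an output of bond dimension $dn^2\poly(D,1/\varepsilon)$. This is the improper learner invoked in~\cite{CC}. Caro, McHugh, and Strelchuk~\cite{CMS} extended the method to trees and other graphs, and the order of the filters in Appendix~\ref{app:ttn} is a schedule of the kind they call a learning sequence.

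Dynamic programming over MPSs of fixed bond dimension is due to Schuch and Cirac~\cite{SC} and to Aharonov, Arad, and Irani~\cite{AAI}. These algorithms, like the one in~\cite{CC}, discretize the local tensors. Solving one convex problem for each point of a net of boundary data appears in the ground-state algorithm of Landau, Vazirani, and Vidick~\cite{LVV}. Keeping one maximizer for each linear functional in a grid is familiar from point-based value iteration~\cite{PGT} and from geometric coresets~\cite{AHV}. Optimizing a single tensor by a singular value decomposition is standard in tensor network numerics~\cite{EV}.

\section{Matrix Product States}
\label{app:mps}

\subsection{Compression of the objective}
\label{app:filter}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
\emph{Tomography.} Let $m:=dK$ and $\kappa:=\gamma/(3m)$, and condition on the filters already chosen. A filter is implemented by applying the isometry $x\mapsto Fx\oplus Lx$ and measuring which summand is occupied. Given an observable $O$ on $\C^m$ with $\|O\|\leq1$, send a copy of $\rho$ through filters $1,\ldots,i-1$. Measure $O$ on the memory and site $i$ if all of them pass, and record $0$ otherwise. The result lies in $[-1,1]$ and has mean $\tr(O\sigma_i)$.

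The real and imaginary parts of the entries of $\sigma_i$ are means of this form. By Hoeffding's inequality, $O(m^4\kappa^{-2}\log(2nm/\delta))$ copies determine all of them to within $\kappa/(2m)$, except with probability $\delta/n$. This gives a Hermitian $\widehat\sigma_i$ with $\|\widehat\sigma_i-\sigma_i\|\leq\kappa$. Then $S_i:=\widehat\sigma_i+2\kappa I$ obeys $\kappa I\preceq S_i-\sigma_i\preceq3\kappa I$, so it is positive definite and satisfies \eqref{eq:estimate}. If a failed estimate is not positive definite, the algorithm uses $S_i:=I$. The total cost is as claimed, and with probability at least $1-\delta$ all $n$ estimates satisfy \eqref{eq:estimate}. We assume this from now on.

\medskip\noindent
\emph{The rejected weight.} Define $M_i:=\bigl(L_i(W_{i-1}\otimes I_d)\bigr)\otimes I$, where the last factor acts on sites $i+1,\ldots,n$. Tracing these sites out of $M_i\rho M_i^\dagger$ leaves $L_i\sigma_iL_i$. Since $L_i^2=I-F_i^\dagger F_i$, we have $M_i^\dagger M_i=W_{i-1}^\dagger W_{i-1}\otimes I-W_i^\dagger W_i\otimes I$, and therefore
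\begin{equation}
\sum_{i=1}^nM_i^\dagger M_i=I-W^\dagger W\preceq I .
\label{eq:povm}
\end{equation}
Put $\beta_i:=\|L_iS_iL_i\|$. Applying \eqref{eq:flat}, \eqref{eq:estimate}, and \eqref{eq:povm} in turn gives
\begin{equation}
K\sum_i\beta_i\leq\sum_i\tr(L_iS_iL_i)\leq\sum_i\bigl(\tr(M_i\rho M_i^\dagger)+\gamma\bigr)\leq1+n\gamma\leq2 .
\label{eq:budget}
\end{equation}

\noindent
\emph{The error for an MPS.} Let $\psi\in\mps_D$. Because $M_i$ is a tensor product across the cut after site $i$, the vector $M_i\psi$ has Schmidt rank at most $D$ across that cut. Thus $M_i\psi=(\Pi_i\otimes I)M_i\psi$ for some orthogonal projector $\Pi_i$ of rank at most $D$ on $\C^m$. Bounding the operator norm by the Frobenius norm and using $\sigma_i\preceq S_i$, we get
\begin{equation*}
\|\rho^{1/2}M_i^\dagger(\Pi_i\otimes I)\|^2\leq\tr(\Pi_iL_i\sigma_iL_i)\leq D\beta_i .
\end{equation*}
By \eqref{eq:povm} we also have $\sum_i\|M_i\psi\|^2\leq1$. Hence, by Cauchy--Schwarz and \eqref{eq:budget},
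\begin{equation}
\|\rho^{1/2}(I-W^\dagger W)\psi\|
\leq\sum_i\|\rho^{1/2}M_i^\dagger(\Pi_i\otimes I)M_i\psi\|
\leq\sum_i\sqrt{D\beta_i}\,\|M_i\psi\|
\leq\sqrt{\frac{2D}{K}} .
\label{eq:key}
\end{equation}
Finally, $W\rho W^\dagger=F_n\sigma_nF_n^\dagger$, so \eqref{eq:estimate} gives $0\preceq R^2-W\rho W^\dagger\preceq\gamma I$. In particular $\|R\|\leq2$. Evaluating this operator inequality on $W\psi$ shows that $\|RW\psi\|$ and $\|\rho^{1/2}W^\dagger W\psi\|$ differ by at most $\sqrt\gamma\leq\sqrt{D/K}$. Together with \eqref{eq:key} and $\sqrt2+1\leq3$, this proves \eqref{eq:sketch}.
\end{proof}

\subsection{Proper optimization}
\label{app:search}

We first record the standard canonical form in the notation of \eqref{eq:P}.

\begin{lemma}
\label{lem:form}
Every $\psi_A$ has norm at most one and Schmidt rank at most $D$ across each cut. Every $\psi\in\mps_D$ equals $\psi_A$ for some contractions $A_1,\ldots,A_n$.
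\end{lemma}

\begin{proof}
The first claim holds because $P_n$ is a contraction and $\psi_A\in\operatorname{ran}(P_i)\otimes(\C^d)^{\otimes(n-i)}$. For the second, let $U_i$ be the support of the marginal of $\psi$ on the first $i$ sites, with $U_0:=\C$. Then $\dim U_i\leq D$ and $U_i\subseteq U_{i-1}\otimes\C^d$. Choose $P_i:\C^D\to(\C^d)^{\otimes i}$ so that $P_iP_i^\dagger$ is the projector onto $U_i$, with $P_0=\langle1|$ and $P_n=|\psi\rangle\langle1|$. The contractions $A_i:=(P_{i-1}^\dagger\otimes I_d)P_i$ satisfy \eqref{eq:P}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
\emph{Runtime.} For fixed $g$ and $X$, we can write $g(F_i(X\otimes I_d)A)=\tr(B^\dagger A)$ for an explicit $dD\times D$ matrix $B$. If $B=\sum_js_j|u_j\rangle\langle v_j|$ is a singular value decomposition, every contraction $A$ satisfies
\begin{equation*}
\re\tr(B^\dagger A)=\sum_js_j\re\langle u_j|A|v_j\rangle\leq\sum_js_j ,
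\end{equation*}
with equality for $A=\sum_j|u_j\rangle\langle v_j|$. Each list $\mathcal X_i$ has at most $|\mathcal G_q|$ entries, and $\|\psi_A\|$ is computed from $P_i^\dagger P_i=A_i^\dagger(P_{i-1}^\dagger P_{i-1}\otimes I_d)A_i$. The total time is therefore $n|\mathcal G_q|^2\poly(d,K,D)$, which is within the stated bound. The output lies in $\mps_D$ by Lemma~\ref{lem:form}.

\medskip\noindent
\emph{Accuracy.} Call a linear functional $f$ on $K\times D$ matrices a \emph{test} if $|f(X)|\leq\|X\|$ for all $X$. The coefficients of a test and the entries of a contraction have modulus at most one. Rounding the coefficients of a test $f$ therefore gives some $g\in\mathcal G_q$ with
\begin{equation}
|f(X)-g(X)|\leq h:=KD/q\qquad\text{for every contraction }X .
\label{eq:round}
\end{equation}
Fix $\psi^\star\in\mps_D$, with tensors $A_i^\star$ from Lemma~\ref{lem:form} and environments $X_i^\star$. We claim that
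\begin{equation}
\max_{X\in\mathcal X_i}\re f(X)\geq\re f(X_i^\star)-2ih\qquad\text{for every test }f .
\label{eq:invariant}
\end{equation}
This is clear for $i=0$. For $i\geq1$, the map $X\mapsto f(F_i(X\otimes I_d)A_i^\star)$ is again a test. By induction there is an $X\in\mathcal X_{i-1}$ for which $Y:=F_i(X\otimes I_d)A_i^\star$ satisfies $\re f(Y)\geq\re f(X_i^\star)-2(i-1)h$. Take $g$ as in \eqref{eq:round}, and let $Z\in\mathcal X_i$ be the matrix stored for $g$. The pair $(X,A_i^\star)$ was feasible in that maximization, and $Y$ and $Z$ are contractions, so
\begin{equation}
\re f(Z)\geq\re g(Z)-h\geq\re g(Y)-h\geq\re f(Y)-2h .
\label{eq:exchange}
\end{equation}
This proves \eqref{eq:invariant}.

Now choose a unit vector $z$ with $\langle z|RW|\psi^\star\rangle=\|RW\psi^\star\|$. Since $\|R\|\leq2$, the functional $f(X):=\frac12\langle z|RX|1\rangle$ is a test. By \eqref{eq:X} and \eqref{eq:invariant}, the tensors selected by the algorithm satisfy
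\begin{equation*}
\|RW\psi_A\|=\max_{X\in\mathcal X_n}\|RX|1\rangle\|\geq\|RW\psi^\star\|-4nh\geq\|RW\psi^\star\|-\eta .
\end{equation*}
As $\|\psi_A\|\leq1$, the output obeys $\|RW\widehat\psi\|\geq\|RW\psi_A\|$, including when $\psi_A=0$.
\end{proof}

\section{Tree Tensor Networks}
\label{app:ttn}

Write $r$ for the root of $T$, $\ch(v)$ for the children of $v$, and $T_v$ for the subtree rooted at $v$.

\begin{proof}[Proof of Theorem~\ref{thm:ttn}]
\emph{Compression.} Attach a memory $\C^K$ in the state $|1\rangle$ to each vertex, and let $\Omega_0$ be the isometry that does so. Visit the vertices with children before parents. At $v$, first filter the memory of $v$ together with the qudit at $v$. Then, for each child $w$ in turn, filter the memory of $v$ together with the memory of $w$. Each output becomes the new memory of $v$. There are $N:=2n-1$ filters, each acting on dimension $m=dK$ or $m=K^2$. Define
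\begin{equation*}
\Omega_i:=(F_i\otimes I)\Omega_{i-1},\qquad M_i:=(L_i\otimes I)\Omega_{i-1},\qquad W:=\Omega_N .
\end{equation*}
Let $\sigma_i$ be the marginal of $\Omega_{i-1}\rho\,\Omega_{i-1}^\dagger$ on the two registers entering filter $i$. Note that a copy must pass all earlier filters, including those in other subtrees. As before, $(F_i,L_i)$ is the filter of an estimate $S_i$ satisfying \eqref{eq:estimate}, now with $\gamma:=1/(N+K)$, and $R:=(F_NS_NF_N^\dagger)^{1/2}$.

We have $M_i^\dagger M_i=\Omega_{i-1}^\dagger\Omega_{i-1}-\Omega_i^\dagger\Omega_i$. The last filter acts on all remaining registers, so $W\rho W^\dagger=F_N\sigma_NF_N^\dagger$. Thus the proof in Appendix~\ref{app:filter} applies with $N$ in place of $n$, once we bound the rank of $\Pi_i$.

Suppose that filter $i$ is applied at $v$. Let $J$ consist of $v$ and the subtrees of those children of $v$ that have been absorbed up to and including this step. Then $M_i$ is the tensor product of a map from the qudits in $J$ to the two filtered registers and a map from the other qudits to the other registers. The complement of $J$ is a union of at most $\Delta$ components of $T-v$. For $\psi\in\ttn_{T,D}$, the marginal on each component has rank at most $D$, and the joint marginal is supported on the tensor product of their supports. So $\psi$ has Schmidt rank at most $D^\Delta$ between $J$ and its complement, and we may take $\operatorname{rank}\Pi_i\leq D^\Delta$. We conclude that $\poly(n,d,K,\log(1/\delta))$ copies and time give, with probability at least $1-\delta$, both $\|R\|\leq2$ and
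\begin{equation*}
\Bigl|\,\|\rho^{1/2}\psi\|-\|RW\psi\|\,\Bigr|\leq3\sqrt{D^\Delta/K}\qquad\text{for all }\psi\in\ttn_{T,D}.
\end{equation*}

\noindent
\emph{Optimization.} Preparing the memory of $v$ and passing the filters at $v$ is a contraction $G_v:\C^d\otimes(\C^K)^{\otimes\ch(v)}\to\C^K$. Describe a candidate by contractions $A_v:\C^D\to\C^d\otimes(\C^D)^{\otimes\ch(v)}$. With all tensor products taken over $w\in\ch(v)$, set
\begin{gather*}
W_v:=G_v\Bigl(I_d\otimes\bigotimes_wW_w\Bigr),\qquad
P_v:=\Bigl(I_d\otimes\bigotimes_wP_w\Bigr)A_v,\\
X_v:=W_vP_v=G_v\Bigl(I_d\otimes\bigotimes_wX_w\Bigr)A_v .
\end{gather*}
Then $W=W_r$, and $\psi_A:=P_r|1\rangle$ satisfies $W\psi_A=X_r|1\rangle$. The proof of Lemma~\ref{lem:form} applies to $\ttn_{T,D}$, with $U_v$ the support of the marginal on $T_v$ and $A_v:=(I_d\otimes\bigotimes_wP_w^\dagger)P_v$, because $U_v\subseteq\C^d\otimes\bigotimes_wU_w$.

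Take $q$ and $h$ as for the chain. For each $g\in\mathcal G_q$, store in $\mathcal X_v$ one matrix $G_v(I_d\otimes\bigotimes_wX_w)A$ that maximizes $\re g$ over all choices of $X_w\in\mathcal X_w$ and all contractions $A$. The best $A$ is again given by a singular value decomposition. Fix $\psi^\star\in\ttn_{T,D}$, with tensors $A_v^\star$ and environments $X_v^\star$. We show by induction from the leaves that
\begin{equation*}
\max_{X\in\mathcal X_v}\re f(X)\geq\re f(X_v^\star)-2|T_v|h\qquad\text{for every test }f .
\end{equation*}
The expression $f\bigl(G_v(I_d\otimes\bigotimes_wX_w)A_v^\star\bigr)$ is a test in each $X_w$ when the other arguments are fixed contractions. We can therefore replace the matrices $X_w^\star$ one at a time by members of $\mathcal X_w$, lowering its real part by at most $2|T_w|h$ for child $w$. Step \eqref{eq:exchange} loses a further $2h$, and $|T_v|=1+\sum_w|T_w|$ completes the induction.

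Selecting from $\mathcal X_r$ and normalizing as in Appendix~\ref{app:search} gives a state $\widehat\psi\in\ttn_{T,D}$ with $\|RW\widehat\psi\|\geq\|RW\psi^\star\|-\eta$, in time $n|\mathcal G_q|^{\Delta+1}\poly(d,K^\Delta,D^\Delta)$. The calculation of Section~\ref{sec:assembly}, with $K:=\lceil576D^\Delta/\varepsilon^2\rceil$ and $\eta:=\varepsilon/4$, now gives the stated guarantee and costs.
\end{proof}

\end{document}
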